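# Optimal a posteriori estimates for THINNs: Burgers' equation at small viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamically informed neural networks (THINNs) are trained by minimizing the large deviations rate function of a particle system. For the viscous Burgers equation, Castro and Gess bounded the error in terms of this loss, with constants that are exponential in the inverse viscosity $1/\nu$. We determine the true dependence on $\nu$. On a unit time interval, the best constants in front of the static and dynamic losses are of order $\nu^{-2}$ and $\nu^{-2}\log(1/\nu)$. For the relative entropy alone, we identify the worst-case error up to universal factors, jointly in the viscosity and in both losses. In particular, the error vanishes if the static loss tends to zero and the dynamic loss is $o(\nu)$, and this threshold is optimal. No regularity of the initial datum is required.

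## 1 Introduction

A physics-informed neural network is trained to make the residual of a PDE small. How much a small residual says about the error is a question of stability, and the answer depends on how the residual is measured. In the THINN method of Castro and Gess [4], it is measured by the rate function of an underlying particle system. For the weakly asymmetric exclusion process, the PDE is

$$
\partial_t\rho=\nu\,\partial_{xx}^2\rho-\partial_x\big(\rho(1-\rho)\big)\quad\text{on }[0,T]\times\mathbb T,\qquad \rho(0)=\rho_0. \tag{1.1}
$$

The loss of a model $\rho^\theta$ then consists of the initial relative entropy $\mathcal I_0$ and a squared, weighted $L^2_t\dot H^{-1}_x$ norm $\mathcal I_{\rm dyn}$ of the residual. With $\mathcal H^s$ and $\mathcal F^s$ denoting the symmetrized relative entropy and Fisher information of $\rho^\theta$ with respect to $\rho$, Theorem 4.5 of [4] reads

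$$
\mathcal H^s(t)+\frac\nu2\int_0^t\mathcal F^s\,ds\le \mathcal I_0+C_\nu\mathcal I_0^{1/2}+\frac1\nu\Big(1+\frac{C_\nu}{2\nu}\Big)\mathcal I_{\rm dyn},\qquad C_\nu=\exp\Big(\frac{T}{2\nu}\Big). \tag{1.2}
$$

The experiments in [4] use $\nu=10^{-5}$. At this viscosity and $T=1$ one has $C_\nu=\exp(50\,000)$, so (1.2) gives no practical information.

The purpose of this work is to replace (1.2) by optimal estimates. For $T=1$, $\nu\le1$ and $\delta\le\rho_0\le1-\delta$, they read

$$
\sup_t\mathcal H^s+\frac\nu2\int_0^1\mathcal F^s\,dt\le \frac{C}{\nu^{2}}\Big(\mathcal I_0+\big(1+\log\tfrac1\nu\big)\,\mathcal I_{\rm dyn}\Big), \tag{1.3}
$$

$$
\sup_t\mathcal H^s\le\frac C\delta\left(\min\Big\{\frac{\mathcal I_0}{\nu},\,\mathcal I_0^{1/2}\Big\}+\min\Big\{\frac{\mathcal I_{\rm dyn}}{\nu^{3/2}},\,\Big(\frac{\mathcal I_{\rm dyn}}{\nu}\Big)^{2/3}\Big\}\right), \tag{1.4}
$$

where $C$ is universal.

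In Section 2 we show that the dynamic loss controls the $L^2$ distance from a model to the set of functions satisfying Oleinik's one-sided Lipschitz condition. This substitutes for a bound on the total variation of the model, which the loss does not provide.

Section 3 contains the proofs of (1.3) and (1.4) for all $\nu$ and $T$, followed by a version of (1.4) for non-periodic networks.

In Section 4 we construct matching examples. They show that all four regimes in (1.4) occur, and that both constants in (1.3), including the logarithm, are optimal.

### 1.1 Review of the literature

**Residual-based error estimates.** The closest result is (1.2), and we retain the relative entropy computation behind it. The estimates of [15] for PINNs and of [7] for discontinuous Galerkin schemes contain stability factors that depend on a Lipschitz constant of the solution or of its approximation. At a shock, this constant is of order $1/\nu$.

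Burman [3] obtains finite element estimates in weak norms that are robust as $\nu\to0$, and passes to $L^p$ using a total variation bound on the discrete solution. For inviscid equations, [8] builds entropy inequalities into the loss. Negative norms of the residual are computed for displaced and broadened shock profiles in [6]. For the stationary Dirichlet problem with the standard loss, an exponential constant is known to be sharp [12], in contrast with the result obtained here.

**One-sided Lipschitz bounds and entropy production.** The strategy of first estimating the primitive of the error, and then interpolating with a one-sided Lipschitz bound, goes back to Nessyahu and Tadmor [16]. They assume such a bound for the approximation.

Bellettini, Bertini, Mariani and Novaga [2] study $\nu^{-1}\mathcal I_{\rm dyn}$ as $\nu\to0$ and relate it to entropy production. This identifies the critical scale $\mathcal I_{\rm dyn}\sim\nu$, but gives no error rate. For the inviscid Burgers equation, Lamy and Otto [11] bound the $L^1$ distance from a weak solution to an entropy solution by the power $1/64$ of the positive entropy production, also by way of primitives. Stability of shocks in that class is studied in [5].

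**Large deviations of the KPZ equation.** The primitive of a model solves a controlled KPZ equation. The exponents in our bound on this primitive correspond to the quadratic and $3/2$ laws of the weak noise theory; see [14] and the proofs in [13, 9]. One of our examples adapts the soliton profile of that theory. The subdivision of time used to bound the primitive is Khasminskii's argument [10].

## 2 The loss functional and Oleinik's inequality

Throughout, $C$ and $c$ denote positive universal constants.

### 2.1 Setting

Let $\mathbb T=\mathbb R/\mathbb Z$, $\nu,T>0$ and $\Phi(\rho)=\rho(1-\rho)$. A *periodic model* is a function $\rho^\theta\in C([0,T];L^2(\mathbb T))\cap L^2([0,T];H^1(\mathbb T))$ with values in $(0,1)$. This includes every model of finite loss admitted in [4, Theorem 4.5]. Its losses are $\mathcal I_0=\mathcal H^s(\rho^\theta(0)|\rho_0)$, see Appendix A.2, and

$$
\mathcal I_{\rm dyn}=\inf\Big\{\int_0^T\!\!\int_0^1 g^2\,dx\,dt:\ \ \partial_t\rho^\theta-\nu\partial_{xx}^2\rho^\theta+\partial_x\Phi(\rho^\theta)=-\partial_x\big(\Phi(\rho^\theta)^{1/2}g\big)\Big\}. \tag{2.1}
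$$

The equation in (2.1) is called the skeleton equation. We set

$$
\mathcal J=\nu^{-1}\mathcal I_{\rm dyn},\qquad \Lambda=1+T/\nu .
$$

The functions $u=1-2\rho$ and $v=1-2\rho^\theta$ take values in $[-1,1]$ and solve

$$
u_t+uu_x=\nu u_{xx}, \tag{2.2}
$$

$$
v_t+vv_x=\nu v_{xx}+G_x, \tag{2.3}
$$

where $G=2\Phi(\rho^\theta)^{1/2}g$ satisfies $|G|\le|g|$.

We also consider these equations with an arbitrary spatial period $\ell$. We write $\langle\varphi\rangle$ for the average over a period, and put

$$
\|\varphi\|^2=\langle\varphi^2\rangle,\qquad J=\frac1\nu\int_0^T\|G\|^2dt,\qquad L=\partial_t+u\partial_x-\nu\partial^2_{xx}.
$$

For any smooth periodic $w$, the function $v=u+w_x$ solves (2.3) with

$$
G=Lw+\tfrac12w_x^2,\qquad\text{equivalently}\qquad Lz=-\frac{Gz}{2\nu}\quad\text{for } z=\exp\Big(-\frac{w}{2\nu}\Big). \tag{2.4}
$$

### 2.2 An Oleinik inequality for the forced equation

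Solutions of (2.2) satisfy $u_x\le1/t$; see (A.3). For $t>0$, let $\mathcal K_t$ be the closed convex set of periodic $L^2$ functions $q$ with $q_x\le1/t$ in distributions. The $L^2$ projection onto $\mathcal K_t$ is given by a convex envelope, as in isotonic regression [1]. We recall the construction.

Let $v$ be smooth and periodic. Put $\varphi(x)=x^2/(2t)-\int_0^xv$, let $\varphi^{**}$ be its convex envelope on $\mathbb R$, and define

$$
R=\varphi-\varphi^{**}\ge0,\qquad O=\{R>0\},\qquad q=v+R_x=\frac xt-\varphi^{**}_x,\qquad r=v-q .
$$

Since $\varphi(x+\ell)-\varphi(x)$ is affine, $R$ is periodic. It vanishes at a minimum point of $\varphi$, so the components of $O$ are bounded intervals. On each of them $\varphi^{**}$ is affine. Outside $O$, the convex function $\varphi^{**}$ touches $\varphi$ from below, so it is differentiable there with the same derivative.

Thus $q=v$ outside $O$, and on each component of $O$ the function $q$ interpolates the endpoint values of $v$ linearly, with slope $1/t$. In particular, $q$ is Lipschitz and belongs to $\mathcal K_t$. It is the projection of $v$, because for every $\tilde q\in\mathcal K_t$,

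$$
\langle r(\tilde q-q)\rangle=\langle R\,(\tilde q_x-1/t)\rangle\le0 .
$$

**Proposition 2.1.** *Let $v,G$ be smooth periodic functions satisfying (2.3), with no bound assumed on $v$. Let $q(t)$ be the projection of $v(t)$ onto $\mathcal K_t$, and let $r=v-q$. Then, for $0<t\le T$,*

$$
\|r(t)\|^2\le\frac1{2\nu t}\int_0^ts\,\|G(s)\|^2ds\le\frac J2 .
$$

*Proof.* The function $\|r(t)\|=t^{-1}\operatorname{dist}(tv(t),\mathcal K_1)$ is continuous. It is bounded because $0\in\mathcal K_t$. Since $\frac t{t+h}q(t)\in\mathcal K_{t+h}$, the upper right Dini derivative satisfies

$$
D^+\|r\|^2\le2\big\langle r\,(v_t+q/t)\big\rangle .
$$

Almost everywhere outside $O$ we have $r=r_x=0$, while $v_x=r_x+1/t$ in $O$. Hence $\langle rv_{xx}\rangle=-\|r_x\|^2$, and

$$
\big\langle r\,(q/t-vv_x)\big\rangle=-\langle r^2r_x\rangle-\frac{\|r\|^2}t-\langle q\,rr_x\rangle=-\frac{\|r\|^2}t+\frac{\langle q_xr^2\rangle}2=-\frac{\|r\|^2}{2t}.
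$$

It follows that

$$
D^+\|r\|^2\le-\frac{\|r\|^2}t-2\nu\|r_x\|^2+2\|G\|\,\|r_x\|\le-\frac{\|r\|^2}t+\frac{\|G\|^2}{2\nu}.
$$

Therefore $D^+(t\|r\|^2)\le t\|G\|^2/(2\nu)$, and integration from $0$ gives the claim. ∎

## 3 Approximation error and a posteriori analysis

### 3.1 Periodic models

**Theorem 3.1.** *Let $\nu,T>0$, let $\rho_0$ be measurable with values in $[\delta,1-\delta]$ for some $\delta>0$, and let $\rho$ be the bounded solution of (1.1). Let $\rho^\theta$ be a periodic model, and set $\mathcal E_0=\min\{\Lambda\mathcal I_0,\mathcal I_0^{1/2}\}$. Then, with a universal constant $C$,*

$$
\sup_{t\le T}\Big(\|\rho^\theta(t)-\rho(t)\|^2+\delta\,\mathcal H^s(\rho^\theta(t)|\rho(t))\Big)\le C\Big(\mathcal E_0+\min\big\{\Lambda^{1/2}\mathcal J,\ \mathcal J^{2/3}\big\}\Big), \tag{3.1}
$$

$$
\sup_{t\le T}\mathcal H^s(\rho^\theta(t)|\rho(t))+\frac\nu2\int_0^T\mathcal F^s(\rho^\theta|\rho)\,dt\le C\Big(\mathcal I_0+\Lambda\mathcal E_0+\Lambda(1+\log\Lambda)\,\mathcal J\Big). \tag{3.2}
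$$

The main work concerns models with the correct initial datum. In the next two propositions, $v$ and $G$ are smooth periodic functions satisfying (2.3) and $|v|\le1$, and $u$ solves (2.2) with $u(0)=v(0)$. We put

$$
e=v-u,\qquad b=\frac{u+v}2,\qquad w(t)=\int_0^t(G+\nu e_x-be)\,ds .
$$

Then $w$ is periodic, $w(0)=0$, $w_x=e$, and (2.4) holds.

Testing $e_t+(be)_x=\nu e_{xx}+G_x$ with $e$ gives $\frac d{dt}\|e\|^2\le\nu^{-1}(\|e\|^2+\|G\|^2)$. We use this only for short times, where it yields

$$
\|e(t)\|^2\le3J\qquad\text{for }t\le\min\{\nu,T\}. \tag{3.3}
$$

**Proposition 3.2.** *We have $\displaystyle\int_0^T\|e\|^2dt\le CT(1+\log\Lambda)J$.*

*Proof.* By (3.3) we may assume $T>\nu$. Let $\psi(s)=2\nu\log\cosh(s/2\nu)$. Then $\psi'=\tanh(s/2\nu)$ and $2\nu\psi''=1-\psi'^2$, so that

$$
|\psi'|\le1,\qquad \nu\psi''+\tfrac12|\psi'|\ge\tfrac12,\qquad \nu\psi'^2\le\psi\le\frac{s^2}{4\nu}.
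$$

Write $\psi=\psi_++\psi_-$ with the $C^1$ functions $\psi_\pm(s)=\psi(s)\mathbf 1_{\pm s>0}$, and set $\Psi=\langle\psi(w)\rangle$.

We multiply $w_t=\nu w_{xx}+G-be$ by $\psi'(w)$. Where $w>0$ we use $be=uw_x+\frac12e^2$. Where $w<0$ we use $be=qw_x+re-\frac12e^2$, with $q,r$ from Proposition 2.1. Integration by parts gives

$$
\Psi'+\big\langle(\nu\psi''+\tfrac12|\psi'|)(w)\,e^2\big\rangle=\big\langle u_x\psi_+(w)+q_x\psi_-(w)-\psi_-'(w)\,re+\psi'(w)G\big\rangle .
$$

Since $u_x,q_x\le1/t$ and $\|r\|^2\le J/2$,

$$
\Psi'+\tfrac14\|e\|^2\le\frac\Psi t+\frac J2+\Big(\frac\Psi\nu\Big)^{1/2}\|G\| .
$$

Put $Y=\Psi/t$ and $Y_*=\max_{[\nu,T]}Y$. We divide by $t$, integrate and apply the Cauchy–Schwarz inequality. For $t\in[\nu,T]$ this gives

$$
Y(t)+\int_\nu^t\frac{\|e(s)\|^2}{4s}\,ds\le Y(\nu)+\frac J2\log\Lambda+(Y_*J\log\Lambda)^{1/2}.
$$

The energy estimate for $w$ and (3.3) give $\|w(\nu)\|\le\int_0^\nu(\|G\|+\|e\|)\,ds\le C\nu J^{1/2}$. Hence $Y(\nu)\le CJ$.

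The last display now bounds first $Y_*$, and then $\int_\nu^T\|e\|^2s^{-1}ds$, by $C(1+\log\Lambda)J$. Together with (3.3), this proves the claim. ∎

**Proposition 3.3.** *We have $\|e(T)\|^2\le C\min\{\Lambda^{1/2}J,\ J^{2/3}\}$.*

*Proof.* For $T\le\nu$ this follows from (3.3) and $|e|\le2$. The change of variables $(t,x)\mapsto(t/T,x/T)$ replaces $\nu$ by $\nu/T$ and preserves $\Lambda$, $J$ and spatial averages. We may therefore assume $T=1$ and $\nu\le1$. Passing to a multiple of the period, we may also assume $\ell\ge5$.

Fix $\xi\in\mathbb R$, write $B_n=[\xi-n,\xi+n]$, and define

$$
W=\sup_{[0,1]\times B_{10}}|w|,\qquad d(s,y)=\big(|y-\xi|-14+4s\big)_+,
$$

$$
k(s)=\frac1\nu\int_{\mathbb R}G(s,y)^2\exp\Big(-\frac{d(s,y)}\nu\Big)dy,\qquad K=\int_0^1k\,ds .
$$

Note that $d=0$ on $[0,1]\times B_{10}$. Let $\chi$ be a translate of a fixed smooth cutoff, with $\mathbf 1_{B_1}\le\chi\le\mathbf 1_{B_2}$.

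*Step 1: the primitive.* We show that

$$
W\le C\big(\nu^{1/4}K^{1/2}+K^{2/3}\big). \tag{3.4}
$$

Take $(t,x)$ with $d(t,x)=0$, and let $p=p_{t,x}$ be the kernel of $L$ from Lemma A.1. The functions

$$
\varphi_\pm(s,y)=\exp\Big(\frac3\nu\big(\pm(y-\xi)-14+4s\big)\Big)
$$

satisfy $L\varphi_\pm=\nu^{-1}(3\pm3u)\varphi_\pm\ge0$ and $\varphi_\pm(t,x)\le1$. Since $\exp(3d/\nu)\le1+\varphi_++\varphi_-$, formula (A.1) gives

$$
\int p(s,y)\exp\big(3d(s,y)/\nu\big)\,dy\le3\qquad\text{for }s<t .
$$

By the Cauchy–Schwarz inequality and (A.2), it follows that

$$
\int_a^t\!\!\int p\,|G|\exp(d/\nu)\,dy\,ds\le A(a,t):=3\big(\nu(t-a)\big)^{1/4}\Big(\int_a^tk\,ds\Big)^{1/2}. \tag{3.5}
$$

Let $A=A(0,1)=3\nu^{1/4}K^{1/2}$. Since $Lw\le G$, (A.1) and (3.5) give $w(t,x)\le A$.

For the lower bound, let $z=\exp(-w/2\nu)$ and

$$
M(t)=\sup\{z(s,y):\ s\le t,\ d(s,y)=0\}.
$$

As $|w_x|\le2$, we have $z(s,y)\le M(s)\exp(d(s,y)/\nu)$ for all $y$. Applying (A.1) to $z$, and using (2.4), (3.5) and $z(0)=1$, we obtain

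$$
M(1)\le1+\frac A{2\nu}M(1),\qquad M(a')\le3M(a)+\frac{A(a,a')}{2\nu}M(a')\quad(0\le a<a'\le1).
$$

If $A\le\nu$, the first inequality gives $-w(t,x)\le2\nu\log M(1)\le2A$.

If $A>\nu$, let $N=\lceil(A/\nu)^{4/3}\rceil$. Divide $[0,1]$ into at most $2N$ intervals $[a,a']$, each with $a'-a\le1/N$ and $\int_a^{a'}k\le K/N$. On each of them $A(a,a')\le AN^{-3/4}\le\nu$, so $M(a')\le6M(a)$. Hence

$$
-w(t,x)\le4\nu N\log6\le CK^{2/3}.
$$

This proves (3.4).

*Step 2: interpolation.* Let $\hat w$ be smooth and periodic, and put $\hat v=u+\hat w_x$. Assume that either $|\hat v(1)|\le1$ everywhere or $|\hat w(1)|\le2$ everywhere. Let $\hat R,\hat O,\hat q,\hat r$ be associated with $\hat v(1)$ and $t=1$ as in Section 2.2. We claim that, at time $1$,

$$
\int_{B_1}\hat w_x^2\,dx\le2\int_{B_1}\hat r^2\,dx+C\sup_{B_{10}}|\hat w| . \tag{3.6}
$$

The function $D=\hat w+\hat R$ satisfies $D_x=\hat q-u$. Moreover $D\ge\hat w$, with equality outside $\hat O$. On a component of $\hat O$ it is convex, since there $D_{xx}=1-u_x\ge0$. Thus, on each component, $|D|$ is bounded by the supremum of $|\hat w|$ over that component.

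We next check that $|\hat q|\le4$. If $|\hat v|\le1$, this holds because $\hat q$ interpolates values of $\hat v$. If $|\hat w|\le2$, then $|D|\le2$, and $\hat q_x\le1$ gives

$$
\hat q(x)\le1+\frac12\int_{x-2}^x(u+D_x)\le4 .
$$

The lower bound follows in the same way from the interval $[x,x+2]$.

Since $\hat q$ has slope $1$ on $\hat O$, the components of $\hat O$ have length at most $8$. Hence $\sup_{B_2}|D|\le\sup_{B_{10}}|\hat w|$. Both $u$ and $\hat q$ are bounded by $4$ and have derivative at most $1$, so their total variations on $B_2$ are at most $C$. Therefore

$$
\int\chi\,(\hat q-u)^2\,dx=-\int D\,\big(\chi(\hat q-u)\big)_x\,dx\le C\sup_{B_{10}}|\hat w| .
$$

As $\hat w_x=\hat r+(\hat q-u)$, this proves (3.6).

*Step 3: amplification.* For $W\le\nu$ we need a bound that is quadratic in $W$. To obtain it, we enlarge the perturbation until its primitive has size $\nu$, and then apply Step 2.

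Suppose $0<W\le\nu$, and let $\zeta=2\nu(1-z)$. On $[0,1]\times B_2$,

$$
\tfrac12\le z\le2,\qquad|\zeta|\le2W,\qquad\zeta_x=ze,\qquad L\zeta=zG .
$$

Extend $\chi$ periodically and define

$$
\lambda=\frac\nu{2W},\qquad\hat z=1-\frac{\lambda\chi\zeta}{2\nu}\in\big[\tfrac12,\tfrac32\big],\qquad\hat w=-2\nu\log\hat z .
$$

Then $|\hat w|\le2\nu\le2$ everywhere, and $|\hat w_x|\ge\lambda|e|/3$ on $B_1$. By (2.4), the function $\hat v=u+\hat w_x$ solves (2.3) with force

$$
\hat G=\frac\lambda{\hat z}\Big(\chi zG+(u\chi_x-\nu\chi_{xx})\zeta-2\nu\chi_xze\Big).
$$

On $B_2$ we have $|\hat G|\le C\lambda(|G|+W+\nu|e|)$, and $\hat G$ vanishes on the rest of a period.

We apply (3.6), bound the integral of $\hat r^2$ over a period by Proposition 2.1, and divide by $\lambda^2$. Since $\nu/\lambda^2=4W^2/\nu$, the result is

$$
\int_{B_1}e(1)^2\,dx\le C\Big(K+\frac{W^2}\nu+\nu\int_0^1\!\!\int_{B_2}e^2\,dx\,dt\Big). \tag{3.7}
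$$

This inequality is trivial if $W=0$.

*Step 4: averaging.* Considering the cases $K\le\nu^{3/2}$ and $K>\nu^{3/2}$ separately, we deduce from (3.4) that

$$
\min\{W^2/\nu,\,W\}\le C\min\{\nu^{-1/2}K,\,K^{2/3}\}.
$$

We use (3.7) if $W\le\nu$, and (3.6) with $\hat w=w$ otherwise. In both cases,

$$
\int_{B_1}e(1)^2dx\le2\int_{B_1}r(1)^2dx+C\Big(K+\min\{\nu^{-1/2}K,K^{2/3}\}+\nu\int_0^1\!\!\int_{B_2}e^2\,dx\,dt\Big).
$$

Now average in $\xi$ over a period. Since $\int_{\mathbb R}\exp(-d/\nu)\,dy\le30$, the average of $K$ is at most $30J$. Jensen's inequality and Propositions 2.1 and 3.2 give

$$
\|e(1)\|^2\le C\Big(J+\min\{\nu^{-1/2}J,J^{2/3}\}+\nu(1+\log\Lambda)J\Big).
$$

Here $\nu(1+\log\Lambda)\le C$. If $J\le1$, then $J\le\min\{\nu^{-1/2}J,J^{2/3}\}$, and the claim follows. If $J>1$, it follows from $|e|\le2$. ∎

*Proof of Theorem 3.1.* Let $u$ and $v$ be solutions of (2.2) and (2.3), bounded by $1$, with possibly different initial data. Put $a=\|v(0)-u(0)\|^2$.

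Suppose first that $u$, $v$ and $G$ are smooth. We compare both $u$ and $v$ with the solution of (2.2) starting from $v(0)$. Lemma A.2, Proposition 3.2, and Proposition 3.3 on each interval $[0,t]$ give

$$
\begin{aligned}
\sup_{t\le T}\|v-u\|^2&\le C\big(\min\{\Lambda a,a^{1/2}\}+\min\{\Lambda^{1/2}J,J^{2/3}\}\big),\\
\frac1T\int_0^T\|v-u\|^2dt&\le C\big(\min\{\Lambda a,a^{1/2}\}+(1+\log\Lambda)J\big).
\end{aligned} \tag{3.8}
$$

These bounds extend to $v\in C([0,T];L^2)$, $G\in L^2$ and measurable $u(0)$. Indeed, continue $v$ beyond $T$ by the unforced equation. Convolve it with a nonnegative space-time mollifier $\eta_\varepsilon$ supported in negative times. Then $v_\varepsilon=v*\eta_\varepsilon$ is smooth, is bounded by $1$, and converges to $v$ in $C([0,T];L^2)$. It solves (2.3) with force

$$
G*\eta_\varepsilon+\tfrac12\big(v_\varepsilon^2-v^2*\eta_\varepsilon\big),
$$

which tends to $G$ in $L^2$. We also mollify $u(0)$. The corresponding solutions converge to $u$ boundedly and pointwise for $t>0$, by the Cole–Hopf formula. Hence (3.8) passes to the limit.

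For a periodic model of finite loss, (A.5) gives $a\le2\mathcal I_0$. Since $|G|\le|g|$, taking the infimum over $g$ allows us to replace $J$ by $\mathcal J$. The first line of (3.8) and (A.5) yield (3.1). The second line and Lemma A.3 yield (3.2), because $T/\nu\le\Lambda$. ∎

### 3.2 Non-periodic models

Let $\rho^\theta\colon[0,T]\times[0,1]\to(0,1)$ be smooth, but not necessarily periodic. Define $\mathcal I_{\rm dyn}$ by (2.1), with the skeleton equation imposed only for $0<x<1$. This quantity is no larger than the functional with prescribed boundary flux used in [4]. Set

$$
j(t)=\rho^\theta(t,1)-\rho^\theta(t,0),\qquad\mu(t)=\int_0^1\big(\rho^\theta(t)-\rho^\theta(0)\big)dx,
$$

$$
\mathcal D=\sup_{t\le T}\big(j^2+\mu^2\big)+\|j\|^2_{H^1(0,T)}+\|\mu\|_{H^1(0,T)}^2 .
$$

**Corollary 3.4.** *Let $\nu\le1$, and let $\rho$ be as in Theorem 3.1. Then (3.1) holds with $\mathcal I_0$ and $\mathcal I_{\rm dyn}$ replaced by $\mathcal I_0+\mathcal D$ and $\mathcal I_{\rm dyn}+\mathcal D$.*

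*Proof.* The flux $F=v^2/2-\nu v_x-G$ satisfies $F_x=-v_t$ on $(0,1)$, so $F(t,1)-F(t,0)=2\mu'$. The functions

$$
\hat v=v+2\mu+j\,(2x-1),\qquad\hat F=F-2\mu'x-j'\,(x^2-x)
$$

each have equal values at $x=0$ and $x=1$, and they satisfy $\hat v_t+\hat F_x=0$. Thus $\hat v$ solves (2.3) on $\mathbb T$ with force $\hat G=\hat v^2/2-\nu\hat v_x-\hat F$. Moreover,

$$
|\hat v|\le4,\qquad|\hat v-v|^2\le C\min\{\mathcal D,1\},\qquad|\hat G-G|\le C\big(|j|+|\mu|+|j'|+|\mu'|\big).
$$

Apply (3.8) to $\frac14\hat v(t/4,x)$ and $\frac14u(t/4,x)$, which have viscosity $\nu/4$ on $[0,4T]$. The claim follows from the triangle inequality and (A.5). ∎

Unlike the boundary term in [4, Theorem 4.6], $\mathcal D$ contains no exponential factor and no interior Sobolev norm. It does contain the time derivative of $j$, which the loss in [4] does not penalize.

## 4 Optimality of the estimates

In this section $T=1$. A *smooth pair* consists of a smooth solution $\rho$ of (1.1) and a smooth periodic model $\rho^\theta$, both with values in $[1/4,3/4]$.

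**Theorem 4.1.** *There are universal constants $c,\nu_0>0$ such that the following holds for $0<\nu\le\nu_0$.*

*(i) For all $a,b\in[0,1]$ there is a smooth pair with $\mathcal I_0\le a$, $\mathcal J\le b$ and*

$$
\mathcal H^s(\rho^\theta(1)|\rho(1))\ge c\big(\min\{\Lambda a,a^{1/2}\}+\min\{\Lambda^{1/2}b,b^{2/3}\}\big).
$$

*(ii) Suppose that $\frac\nu2\int_0^1\mathcal F^s(\rho^\theta|\rho)\,dt\le A\,\mathcal I_0+B\,\mathcal J$ for all smooth pairs. Then $A\ge c\Lambda^2$ and $B\ge c\Lambda\log\Lambda$.*

*Proof.* We construct solutions of (2.2) and (2.3) with $|u|,|v|\le1/2$, and write $e=v-u$. For such functions, $\mathcal H^s$ is comparable to $\|e\|^2$ by (A.5), and $\mathcal J\le\frac43J$.

In the first three steps we use the following exact solution. With $\tau=t+3$, let

$$
Z_n=\tau^{-1/2}\exp\Big(-\frac{(x-n)^2}{4\nu\tau}\Big),\qquad Z=\sum_{n\in\mathbb Z}Z_n,\qquad\pi_n=\frac{Z_n}Z,\qquad u=-2\nu\frac{Z_x}Z=\sum_n\pi_n\frac{x-n}\tau .
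$$

For $x\in[0,1]$ and $n\ne0,1$, comparison with the nearest integer gives

$$
\pi_n\le\exp\big(-3(x-n)^2/(64\nu)\big). \tag{4.1}
$$

Hence, as $\nu\to0$ and uniformly in $t\in[0,1]$,

$$
|u|\le\tfrac13+o(1),\qquad u\big(t,\tfrac12\pm\nu\big)=\mp\frac1{2\tau}\tanh\frac1{4\tau}+o(1).
$$

The function $m=1-tu_x$ is nonnegative by (A.3). It therefore satisfies $\int_{1/2-\nu}^{1/2+\nu}m\,dx\ge c$ for $t\in[\frac12,1]$.

*Step 1: the static loss.* For $0<h\le1/10$, the function $v=u(t,x-ht)+h$ is an exact solution. Thus $\mathcal J=0$ and $\mathcal I_0\le Ch^2$. For $t\in[\frac12,1]$,

$$
e(t,x)=\frac1t\int_{x-ht}^xm\,dy\ge0,\qquad\int_0^1e\,dx=h,\qquad\int_{1/2-\nu}^{1/2+\nu+h}e\,dx\ge ch. \tag{4.2}
$$

The Cauchy–Schwarz inequality gives $\|e(1)\|^2\ge c\min\{h^2/\nu,h\}$. Taking $h$ to be a small multiple of $a^{1/2}$ produces the first term in (i).

*Step 2: the dynamic loss.* Choose either $\kappa=1$ and $0<\varepsilon\le1$, or $\kappa\ge1$ and $\varepsilon=1$. Assume that $h:=\nu\kappa\le10^{-3}$. Put

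$$
k=\sqrt{\kappa/\nu},\qquad S(t,x)=\operatorname{sech}\Big(k\Big(\frac{4x}\tau-\frac12\Big)\Big),\qquad\beta(t)=\varepsilon\Big(\exp\Big(16\kappa\Big(\frac13-\frac1\tau\Big)\Big)-1\Big).
$$

With $S_n=S(t,x-n)$ and $z_n=1+\beta S_n$, define

$$
\tilde Z=\sum_nZ_nz_n,\qquad\tilde\pi_n=\frac{Z_nz_n}{\tilde Z},\qquad v=-2\nu\frac{\tilde Z_x}{\tilde Z}=\sum_n\tilde\pi_n\Big(\frac{x-n}\tau-2\nu\,\partial_x\log z_n\Big).
$$

Then $v(0)=u(0)$. We have $|2\nu\,\partial_x\log z_n|\le3\sqrt h$ and $1\le z_n\le\exp(4h/3\nu)$. By (4.1), $\tilde\pi_n\le\exp(-(x-n)^2/(32\nu))$ for $x\in[0,1]$ and $n\ne0,1$. Thus $|v|\le\frac13+3\sqrt h+o(1)\le\frac12$.

The force is $G=-2\nu(\tilde Z_t-\nu\tilde Z_{xx})/\tilde Z$. The operator $\partial_t+\frac x\tau\partial_x$ annihilates $S$, and $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$. Consequently,

$$
(\partial_t-\nu\partial^2_{xx})(Z_nz_n)=\frac{16\kappa}{\tau^2}\,Z_n\big(\varepsilon S_n+2\beta S_n^3\big).
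$$

For both choices of parameters, $\beta S_n^3/z_n\le\min\{1,\beta\}S_n\le C\varepsilon S_n$. Hence $|G|\le C\varepsilon h\sum_n\tilde\pi_nS_n$, and Jensen's inequality gives

$$
J\le\frac{C\varepsilon^2h^2}\nu\sup_t\int_{\mathbb R}S^2dx\le\frac{C\varepsilon^2h^2}{\nu k}=C\varepsilon^2h^{3/2}.
$$

At time $1$ we have $\beta=\varepsilon(\exp(4\kappa/3)-1)$ and $e=-2\nu\,\partial_x\log z$, where $z=1+\beta\sum_n\pi_nS_n$. We compare the values of $z$ at two points.

At $x_1=\frac12$ we have $\pi_0\ge\frac13$ and $S_0=1$. By concavity of the logarithm,

$$
\log z(x_1)\ge\log\Big(1+\frac\varepsilon3\big(\exp(\kappa)-1\big)\Big)\ge\frac{\varepsilon\kappa}3 .
$$

At $x_2=\frac12+48h$ we have $\pi_0\le Z_0/Z_1=\exp(-6\kappa)$. For $n\neq0$ we have $S_n\le2\exp(-k/2)\le2\exp(-6\kappa)$, because $k=\kappa/\sqrt h$. Thus

$$
\log z(x_2)\le3\varepsilon\exp(-14\kappa/3)\le\frac{\varepsilon\kappa}{12}.
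$$

It follows that $\int_{x_1}^{x_2}e\,dx\ge\varepsilon h/2$, and so $\|e(1)\|^2\ge\varepsilon^2h/192$.

Choose the parameters so that $\varepsilon^2h^{3/2}=c_0b$, with $c_0$ small and universal. Specifically, take $\kappa=1$ if $c_0b\le\nu^{3/2}$, and $\varepsilon=1$ otherwise. Then $\mathcal I_0=0$, $\mathcal J\le b$, and

$$
\varepsilon^2h=\min\{\nu^{-1/2}c_0b,\ (c_0b)^{2/3}\}.
$$

The better of the pairs from Steps 1 and 2 proves (i).

*Step 3: the Fisher information.* Suppose that, at some time,

$$
\max_xe\ge\frac{c_1h}\nu,\qquad\Big|\int_Ie\,dx\Big|\le2h\quad\text{for every interval $I$ of length at most }1, \tag{4.3}
$$

where $c_1>0$ is universal. We claim that $\mathcal F^s\ge ch^2\nu^{-3}$ at that time.

Let $\eta=\log\frac\rho{1-\rho}-\log\frac{\rho^\theta}{1-\rho^\theta}$. It has the sign of $e$ and satisfies $2|e|\le|\eta|\le3|e|$. By (A.6), $\mathcal F^s\ge\frac3{16}\|\eta_x\|^2$.

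At a maximum point of $e$ we have $\eta\ge2c_1h/\nu$. By the second condition in (4.3), $\eta$ falls below $c_1h/\nu$ within distance $7\nu/c_1$ of that point. The Cauchy–Schwarz inequality proves the claim.

By (4.2), the pair from Step 1 with $h=\nu$ satisfies (4.3) for $t\in[\frac12,1]$. Since $\mathcal J=0$ and $\mathcal I_0\le Ch^2$, we obtain $A\ge c\nu^{-2}$.

*Step 4: the logarithm.* We now use a different solution, in which two rarefaction waves meet at a shock. Let $u(0)=U_0'$, where

$$
U_0(y)=\frac1{24\pi}\big(\nu^2+\cos^2(8\pi y)\big)^{1/2}.
$$

Then $|u|\le1/3$ and $u_x(0)\le C/\nu$. The comparison principle for $Lu_x+u_x^2=0$ gives $u_x\le1/(t+c\nu)$.

Put $y_0=1/16$. Let $\alpha_0$ be smooth, odd and $1$-periodic, with

$$
\mathbf 1_{|y-y_0|\le\nu}\le\alpha_0\le\mathbf 1_{|y-y_0|\le2\nu}\qquad\text{on }[0,\tfrac12].
$$

Let $\alpha$ solve $L\alpha=0$ with $\alpha(0)=\alpha_0$. Then $|\alpha|\le1$ and $\frac d{dt}\|\alpha\|^2\le\langle u_x\alpha^2\rangle$. Since $\|\alpha_0\|^2\le8\nu$, we obtain

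$$
\|\alpha(t)\|^2\le C(t+\nu). \tag{4.4}
$$

Let $t\in[\frac12,1]$. The density $p_{t,0}(0,\cdot)$ from Appendix A.1 is even. It is proportional to $\exp(-\Theta/2\nu)$, where

$$
\Theta(y)=\frac{y^2-y_0^2}{2t}+U_0(y)\ge\frac1{16}\,\big||y|-y_0\big| .
$$

For $|y|\ge y_0$, this inequality follows from the quadratic term alone. For $|y|\le y_0$, it follows from $\cos(8\pi y)\ge1-16|y|$ and $\frac2{3\pi}-\frac18\ge\frac1{16}$.

Also, $\Theta\le C\nu$ on $\{||y|-y_0|\le\nu\}$. This set therefore has probability at least $c$, while $E_{t,0}[|y|\mathbf 1_{|y|\ge1/2}]=o(1)$. Since $y\alpha_0(y)\ge0$ for $|y|\le\frac12$, formulas (A.1) and (A.4) give

$$
\alpha_x(t,0)=\frac{E_{t,0}[y\,\alpha_0(y)]}{2\nu t}\ge\frac c\nu .
$$

Finally, set

$$
\gamma(t)=\frac{\log(1+t/\nu)}{\log\Lambda},\qquad v=u+h\gamma\alpha_x .
$$

Then $\mathcal I_0=0$, and (2.4) gives $G=h\gamma'\alpha+\frac12h^2\gamma^2\alpha_x^2$. Take $h$ sufficiently small, depending on $\nu$. Then $|v|\le\frac12$, and (4.4) gives

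$$
\mathcal J\le\frac{Ch^2}{\nu\log\Lambda}.
$$

By concavity, $\gamma\ge\frac12$ on $[\frac12,1]$, so (4.3) holds on this interval. Thus $\nu\int_0^1\mathcal F^s\,dt\ge ch^2\nu^{-2}$, and $B\ge c\nu^{-1}\log\Lambda$. ∎

## 5 Conclusions

For the viscous Burgers equation, the THINN loss controls the error with constants that are polynomial in $1/\nu$, and their optimal orders are given by Theorems 3.1 and 4.1. For fixed $\delta$, the relative entropy tends to zero whenever $\mathcal I_0\to0$ and $\mathcal I_{\rm dyn}/\nu\to0$, uniformly in the time horizon and the initial datum. A dynamic loss of order $\nu$ is compatible with an error of order one.

As in [4], the estimates concern the continuous loss and do not include quadrature errors. Optimality refers to the worst case over all smooth models, and a trained network may do better. The proofs use the Cole–Hopf formula, so they are specific to the quadratic flux in one dimension.

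## A Appendix

Section A.1 collects consequences of the Cole–Hopf formula. Section A.2 recalls the relative entropy and its evolution.

### A.1 The Cole–Hopf representation

Let $u(0)$ be smooth and periodic with $|u(0)|\le1$, and let $U_0$ be a primitive. Let $\Gamma_t(x)=(4\pi\nu t)^{-1/2}\exp(-x^2/4\nu t)$. The solution of (2.2) is $u=-2\nu Z_x/Z$, where $Z(t)=\Gamma_t*\exp(-U_0/2\nu)$.

For $0\le s<t$, define the probability densities

$$
p_{t,x}(s,y)=\Gamma_{t-s}(x-y)\,\frac{Z(s,y)}{Z(t,x)},\qquad y\in\mathbb R .
$$

We write $E_{t,x}$, $\operatorname{Var}$ and $\operatorname{Cov}$ for moments under $p_{t,x}(0,y)\,dy$.

**Lemma A.1.** *Let $\varphi$ be smooth, and suppose that it grows at most exponentially in $x$, together with its derivatives. For $0\le a<t$,*

$$
\varphi(t,x)=\int p_{t,x}(a,y)\varphi(a,y)\,dy+\int_a^t\!\!\int p_{t,x}(s,y)\,L\varphi(s,y)\,dy\,ds. \tag{A.1}
$$

*Moreover,*

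$$
\int_a^t\sup_yp_{t,x}(s,y)\,ds\le2\Big(\frac{t-a}\nu\Big)^{1/2}, \tag{A.2}
$$

$$
0\le1-tu_x\le2\,(1+t/\nu). \tag{A.3}
$$

*Proof.* Since $(\partial_t-\nu\partial_{xx}^2)(Z\varphi)=Z\,L\varphi$, identity (A.1) is Duhamel's formula.

Completing the square gives

$$
\Gamma_{t-s}(x-y)\,\Gamma_s(y-y')\le\Gamma_{s(t-s)/t}(0)\,\Gamma_t(x-y').
$$

Hence $p_{t,x}(s,y)\le(4\pi\nu)^{-1/2}\big(s^{-1/2}+(t-s)^{-1/2}\big)$, which implies (A.2).

Differentiation under the integral gives $u=E_{t,x}[x-y]/t$ and

$$
\partial_xE_{t,x}[\phi(y)]=\frac{\operatorname{Cov}(y,\phi(y))}{2\nu t}. \tag{A.4}
$$

Thus $1-tu_x=\operatorname{Var}(y)/(2\nu t)\ge0$. Integration by parts in $y$ yields

$$
E_{t,x}\big[(y-x)^2\big]=2\nu t-t\,E_{t,x}\big[(y-x)\,u(0,y)\big].
$$

By Young's inequality, $E_{t,x}[(y-x)^2]\le4\nu t+t^2$. This proves (A.3). ∎

**Lemma A.2.** *Let $u,\tilde u$ be smooth periodic solutions of (2.2), bounded by $1$, and let $e_0=\tilde u(0)-u(0)$. For $t\le T$,*

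$$
\|\tilde u(t)-u(t)\|^2\le2\min\{\Lambda\|e_0\|^2,\ \|e_0\|\}.
$$

*Proof.* For $\lambda\in[0,1]$, let $u^\lambda$ be the solution starting from $u(0)+\lambda e_0$, with associated expectation $E^\lambda_{t,x}$. The Cole–Hopf formula gives $\partial_\lambda u^\lambda(t)=Pe_0$, where

$$
P\phi(x)=\partial_xE^\lambda_{t,x}\Big[\int_0^y\phi\Big].
$$

By (A.4), $P$ preserves positivity, because two nondecreasing functions have nonnegative covariance. Shifting $x$ by a period shifts the law of $y$ by the same amount, so $\langle P\phi\rangle=\langle\phi\rangle$. Also, $P1=1-tu^\lambda_x\le2\Lambda$.

Therefore $(Pe_0)^2\le2\Lambda P(e_0^2)$, and

$$
\|Pe_0\|^2\le2\Lambda\|e_0\|^2,\qquad\langle|Pe_0|\rangle\le\langle|e_0|\rangle\le\|e_0\|.
$$

Integration in $\lambda$ gives the first bound of the lemma. It also gives the second, since $|\tilde u-u|\le2$. ∎

### A.2 Relative entropy and relative Fisher information

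Let $\sigma$ take values in $(0,1)$ and $\rho$ in $[\delta,1-\delta]$. Put $a_1=\partial_x\log\frac\sigma\rho$ and $a_0=\partial_x\log\frac{1-\sigma}{1-\rho}$, and define

$$
\mathcal H^s(\sigma|\rho)=\int_0^1\Big(\sigma\log\frac\sigma\rho+(1-\sigma)\log\frac{1-\sigma}{1-\rho}\Big)dx,\qquad\mathcal F^s(\sigma|\rho)=\int_0^1\big(\sigma a_1^2+(1-\sigma)a_0^2\big)dx .
$$

Pinsker's inequality for Bernoulli laws and the bound $\log s\le s-1$, applied pointwise, give

$$
2\|\sigma-\rho\|^2\le\mathcal H^s(\sigma|\rho)\le\frac2\delta\|\sigma-\rho\|^2. \tag{A.5}
$$

Expanding the squares shows that

$$
\mathcal F^s(\sigma|\rho)=\|\sigma a_1+(1-\sigma)a_0\|^2+\big\|\Phi(\sigma)^{1/2}(a_1-a_0)\big\|^2. \tag{A.6}
$$

The following lemma is a form of the computation in the proof of [4, Theorem 4.5].

**Lemma A.3.** *In the setting of Theorem 3.1, for every $t\le T$,*

$$
\mathcal H^s(\rho^\theta(t)|\rho(t))+\frac\nu2\int_0^t\mathcal F^s(\rho^\theta|\rho)\,ds\le\mathcal I_0+\frac{\mathcal J}2+\frac1{2\nu}\int_0^t\|\rho^\theta-\rho\|^2ds .
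$$

*Proof.* Write $\sigma=\rho^\theta$, and let $g$ be a control as in (2.1). Both $\sigma$ and $\rho$ belong to $L^2_tH^1_x\cap H^1_tH^{-1}_x$. By the maximum principle, $\delta\le\rho\le1-\delta$.

If $\sigma$ stays away from $0$ and $1$, the chain rule and the two equations give

$$
\frac d{dt}\mathcal H^s+\nu\mathcal F^s=\int_0^1\big(\sigma a_1+(1-\sigma)a_0\big)(\rho-\sigma)\,dx+\int_0^1\Phi(\sigma)^{1/2}(a_1-a_0)\,g\,dx .
$$

By (A.6) and Young's inequality, the right-hand side is at most

$$
\frac\nu2\mathcal F^s+\frac1{2\nu}\big(\|\sigma-\rho\|^2+\|g\|^2\big).
$$

For general $\sigma$, apply this bound to $\sigma_\varepsilon=\varepsilon+(1-2\varepsilon)\sigma$. We have $\Phi(\sigma_\varepsilon)=\varepsilon(1-\varepsilon)+(1-2\varepsilon)^2\Phi(\sigma)$. Hence $\sigma_\varepsilon$ solves the skeleton equation with the control

$$
g_\varepsilon=(1-2\varepsilon)\,\Phi(\sigma_\varepsilon)^{-1/2}\big(\Phi(\sigma)^{1/2}g+2\varepsilon\Phi(\sigma)\big),\qquad|g_\varepsilon|\le|g|+\varepsilon .
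$$

Integrate in time and let $\varepsilon\to0$, using Fatou's lemma for the Fisher information and dominated convergence for the other terms. Taking the infimum over $g$ completes the proof. ∎
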